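\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathfrak{N}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title[Depth limits for SGHMC on ReLU networks]{Depth limits for the Wasserstein convergence of\\ the stochastic gradient Hamiltonian Monte Carlo algorithm\\ on ReLU neural networks with saturating output}
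\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how far the results of Liang, Neufeld, and Zhang on the stochastic gradient Hamiltonian Monte Carlo (SGHMC) algorithm extend to ReLU networks in which every layer is trained. We treat bias-free networks of depth $D$ with tanh output, squared loss, weight decay, bounded data, and one sample per step. For scalar output, hidden widths at least two, and non-trivial data, we show that the Wasserstein-$p$ error stays bounded in time only up to a critical order $1+1/D+O(D^{-3/2})$. This estimate is uniform over all step sizes below an explicit threshold. If the gradient is evaluated at a Gaussian perturbation of the weights, we recover the Wasserstein-1 rate of those authors at every depth $D\geq3$, and their Wasserstein-2 rate at depth three. Depth three cannot be improved. For every $D\geq4$, we give a network with four outputs and a four-point data set for which the Wasserstein-2 error and the expected excess risk tend to infinity at every small step size, with or without perturbation, provided that the friction exceeds the critical damping of the weight decay.
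\end{abstract}
\maketitle

\section{Introduction}
\noindent The object of this paper is the training problem
\begin{equation}\label{opt}
\operatorname{minimize}\quad \R^d\ni\theta\mapsto u(\theta):=\E\big[|Y-\tanh\NN(\theta+\tau\varepsilon,Z)|^2\big]+\lambda|\theta|^2,
\end{equation}
where $\NN$ is a ReLU network with $D$ weight layers, $(Z,Y)$ is a labelled sample, $\lambda>0$ is the weight decay, and $\varepsilon$ is an independent standard Gaussian vector. The choice $\tau=0$ gives ordinary training, and $\tau>0$ gives training with weight noise. Approximate minimizers can be found by sampling, at a large inverse temperature $\beta$, from
$$
\bar\pi_\beta(\rmd\theta,\rmd v)\propto\exp\big(-\beta(u(\theta)+|v|^2/2)\big)\,\rmd\theta\,\rmd v .
$$
For this purpose, the stochastic gradient Hamiltonian Monte Carlo (SGHMC) algorithm~\cite{CFG}, in the form studied in~\cite{AS,CR,GGZ,LNZ}, iterates
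\begin{equation}\label{sghmc}
V_{n+1}=V_n-\eta\big[\gamma V_n+H(\theta_n,X_{n+1})\big]+\sqrt{2\gamma\eta\beta^{-1}}\,\xi_{n+1},\qquad
\theta_{n+1}=\theta_n+\eta V_n ,
\end{equation}
with step size $\eta$, friction $\gamma$, stochastic gradient $H$, and standard Gaussian vectors $\xi_n$.

Liang, Neufeld, and Zhang~\cite{LNZ} analysed~\eqref{sghmc} for a discontinuous $H=F+G$ that is \emph{continuous in average}, meaning that $\E|H(\theta,X)-H(\theta',X)|\leq L|\theta-\theta'|$. They proved time-uniform bounds of order $\eta^{1/2}$ in Wasserstein-1 distance and $\eta^{1/4}$ in Wasserstein-2 distance, and deduced a bound on the expected excess risk $\E[u(\theta_n)]-\inf u$. Their main application is to ReLU networks. The network for which they verify the hypotheses has frozen outer layers and clipped inner weights, which makes $G$ bounded in $\theta$. Several of their experiments instead train all layers. In particular, their hedging policy is a ReLU network with three weight layers and a tanh output~\cite[Section 4.2.2]{LNZ}. We ask which of their three guarantees survive when all layers of such a network are trained, and up to which depth.

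For the bias-free model~\eqref{opt} with bounded data, we obtain the following answers.
\begin{enumerate}
\item For every scalar-output network with hidden widths at least two, and every non-trivial data law, the Wasserstein-$p$ error is bounded in time for $p<1+1/(D-2)$, and it diverges for $p>1+1/D+O(D^{-3/2})$ (Theorem~\ref{thm:order}). Neither threshold moves when the step size is reduced. Hence no order $p>1$ works at all depths.
\item If $\gamma^2>8\lambda$, then for every $D\geq4$ there is an explicit example in which the Wasserstein-2 error and the expected excess risk diverge at every small step size (Theorem~\ref{thm:four} and Corollary~\ref{cor:risk}).
\item If $\tau>0$, the Wasserstein-1 rate of~\cite{LNZ} holds at every depth $D\geq3$, and the Wasserstein-2 rate holds at depth three (Theorem~\ref{thm:rate}).
\end{enumerate}
For $\tau>0$ these models have a smooth dissipative objective with Lipschitz gradient, and they admit a stochastic gradient that is globally continuous in average. The only hypothesis of~\cite{LNZ} that fails is the pointwise bound on $G$, and it still holds in average.

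The mechanism is as follows. A bounded loss can have slope $K$ only on a wall of thickness about $1/K$, so the Gaussian noise places an iterate on such a wall with probability at most of order $1/K$. This keeps first moments bounded. However, a gradient step taken on the wall can make all the layers in one part of the network large at once. Their product then forms a much steeper wall for the other part. We show that the two parts can keep amplifying each other in this way, and we compute the probability of the resulting cascade.

We end the introduction with our notation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, $e_1,e_2,\dots$ for the standard basis vectors, and $\Leb$ for Lebesgue measure. The law of $X$ is $\mathcal L(X)$, and $W_p$ is the Wasserstein distance of order $p$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $c\leq a/b\leq C$. They may depend on $p$, the model, the initial law, and the parameters of the algorithm. They depend on $\eta$ unless we state otherwise.

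\section{Setting and Assumptions}\label{sec:setting}
\subsection{Setting}
Fix $D\geq3$ and widths $d_0,\dots,d_D\in\N$. For $w=(w_1,\dots,w_D)\in\R^d$ with $w_l\in\R^{d_l\times d_{l-1}}$, let
$$
\NN(w,z):=w_D\,\sigma\big(w_{D-1}\cdots\sigma(w_1z)\big),\qquad \ell(\zeta,y):=|y-\tanh\zeta|^2 ,
$$
where $\sigma(t)=t^+=\max\{t,0\}$ and $\tanh$ act componentwise. Let $g(w,z,y)$ be the gradient of $w\mapsto\ell(\NN(w,z),y)$ computed by backpropagation with $\sigma'(0)=0$. With $(Z,Y)\sim\mathcal D$ and $X:=(Z,Y,\varepsilon)$, set
$$
G(\theta,X):=g(\theta+\tau\varepsilon,Z,Y),\qquad H(\theta,X):=2\lambda\theta+G(\theta,X).
$$
In~\eqref{sghmc}, the $X_n$ are copies of $X$, and $(\theta_0,V_0),X_1,X_2,\dots,\xi_1,\xi_2,\dots$ are independent. The parameters $\beta,\gamma,\lambda>0$ and $\tau\geq0$ are arbitrary unless a restriction is stated.

\subsection{Assumptions}
\begin{assumption}\label{asm:bounded}
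The law $\mathcal D$ has compact support, and $(\theta_0,V_0)$ has finite moments of all orders.
\end{assumption}
In particular, $u-\lambda|\cdot|^2$ is bounded, so $\bar\pi_\beta$ has Gaussian tails. Finite data sets are allowed.

\begin{remark}\label{rmk:average}
Under Assumption~\ref{asm:bounded}, for any $\bar s>0$ and $p\geq1$ there is $C$ such that
$$
\E|g(\vartheta+\bar s\varepsilon,z,y)|^p\leq C(1+|\vartheta|)^{(D-1)(p-1)}
$$
for all $\vartheta\in\R^d$ and $(z,y)\in\operatorname{supp}\mathcal D$. In particular, $\sup_\theta\E|G(\theta,X)|<\infty$ if $\tau>0$.
\end{remark}

\begin{remark}\label{rmk:cia}
Let Assumption~\ref{asm:bounded} hold and let $\tau>0$. Then $u-\lambda|\cdot|^2$ has bounded derivatives of all orders, and $\nabla u(\theta)=\E[H(\theta,X)]$. Moreover, there are a random vector $X'$ with finite moments of all orders, a Borel function $G'$, and $L>0$ such that, for all $\theta,\theta'\in\R^d$,
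$$
\mathcal L(G'(\theta,X'))=\mathcal L(G(\theta,X)),\qquad \E|G'(\theta,X')-G'(\theta',X')|\leq L|\theta-\theta'| .
$$
\end{remark}
Replacing $G$ by $G'$ does not change the law of~\eqref{sghmc}. Thus, for $\tau>0$ and $F(\theta,x)=2\lambda\theta$, all of~\cite[Assumptions 1--4]{LNZ} hold, except for the existence of a square-integrable envelope $\bar K_1(x)\geq\sup_\theta|G'(\theta,x)|$.

The next assumption is needed only for the general lower bound.
\begin{assumption}\label{asm:wide}
We have $D\geq5$, $d_D=1$, $d_1,\dots,d_{D-1}\geq2$, and $\PP(Z\neq0,\,Y\neq0)>0$.
\end{assumption}
\noindent Both remarks are proved in Appendix~\ref{app:setting}.

\section{Main results and overview}\label{sec:main}
\noindent Set
$$
\eta_{\max}:=\min\Big\{\frac1\gamma,\frac{\gamma}{2\lambda}\Big\},\qquad p_D:=\frac{D-1}{D-2},
$$
and, for $D\geq5$,
\begin{equation}\label{alpha}
\alpha_D:=\min_{\substack{i,j\geq2\\ i+j=D}}\alpha(i,j),\qquad
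\alpha(i,j):=\Big(1+\frac{i}{(i-1)j}\Big)\Big(1+\frac1{(i-1)(j-1)-1}\Big).
\end{equation}
Our first result locates the order at which the Wasserstein error ceases to be bounded.

\begin{theorem}\label{thm:order}
Let Assumption~\ref{asm:bounded} hold, and let $0<\eta<\eta_{\max}$.
\begin{enumerate}
\item If $1\leq p<p_D$, then $\sup_nW_p(\mathcal L(\theta_n,V_n),\bar\pi_\beta)<\infty$.
\item If Assumption~\ref{asm:wide} also holds and $p>\alpha_D$, then $\lim_{n\to\infty}W_p(\mathcal L(\theta_n,V_n),\bar\pi_\beta)=\infty$.
\end{enumerate}
In particular, under both assumptions, the critical order
$$
p_\star:=\sup\Big\{p\geq1:\sup_nW_p(\mathcal L(\theta_n,V_n),\bar\pi_\beta)<\infty\Big\}
$$
satisfies $p_\star=1+1/D+O(D^{-3/2})$, with an absolute implied constant.
\end{theorem}

With vector outputs, the second moment can be lost already at depth four.

\begin{theorem}\label{thm:four}
Let $D\geq4$ and
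$$
d_0=4,\qquad d_1=8,\qquad d_2=\dots=d_{D-2}=1,\qquad d_{D-1}=d_D=4 .
$$
Let $Z$ be uniform on the standard basis of $\R^4$, let $Y=(1,1,1,1)$, and let Assumption~\ref{asm:bounded} hold. If $\gamma^2>8\lambda$, then for every $0<\eta<\eta_{\max}$ and $p\geq1.92$,
$$
\lim_{n\to\infty}W_p(\mathcal L(\theta_n,V_n),\bar\pi_\beta)=\infty .
$$
\end{theorem}

With weight noise, the algorithm is accurate in every order up to $p_D$.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{asm:bounded} hold, let $\tau>0$, and let $1\leq p\leq p_D$. There are $\eta_0,c,C>0$, independent of $\eta$, such that for all $0<\eta\leq\eta_0$ and $n\geq0$,
$$
W_p(\mathcal L(\theta_n,V_n),\bar\pi_\beta)\leq C\eta^{1/(2p)}+Ce^{-c\eta n}.
$$
\end{theorem}

The case $p=1$ has the form of~\cite[Corollary 3.2]{LNZ} and holds at every depth. Since $p_3=2$, the bound of~\cite[Theorem 3.1]{LNZ} also extends to depth three. By Theorem~\ref{thm:order}, the order $1$ in the first statement cannot be raised. By Theorem~\ref{thm:four}, the depth $3$ in the second cannot be raised.

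\subsection{Related papers and discussion}
The results for SGHMC in~\cite{AS,CR,GGZ,LNZ} require a stochastic gradient of at most linear growth. For another kinetic integrator, Paulin and Whalley~\cite{PW} obtain first-order Wasserstein bounds under strong convexity and a bound on the variance of the stochastic Jacobian. These hypotheses exclude the networks considered here. We have not tried to optimize the power of $\eta$ in Theorem~\ref{thm:rate}. Its proof uses the splitting into time blocks of~\cite{AS,CR,LNZ}, adapted to a chain whose second moments may be unbounded.

For superlinear drifts, Euler schemes can be transient, and their moments can diverge as $\eta\to0$~\cite{HJK,MSH}. This has led to tamed algorithms for neural networks~\cite{LNSZ,LLRS}. Recent examples are the tamed SGHMC algorithm of Wang and Zhang~\cite{WZ}, analysed under strong convexity and continuity in average, and the overdamped scheme of Zhou and Chen~\cite{ZC}, analysed with a regularizer of high degree. These works modify the algorithm. Our results describe the unmodified one, which is ergodic on~\eqref{opt} (Lemma~\ref{lem:ergodic}) and loses precisely the moments above an order close to one.

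Power-law stationary distributions of stochastic gradient methods are usually explained by multiplicative noise~\cite{GSZ,HM}. In the linear regression model of~\cite{GSZ}, the tails become lighter as the step size decreases. The closest depth-dependent result known to us is that of Ziyin, Li, and Ueda~\cite{ZLU}. They solve a continuous-time model of stochastic gradient descent on diagonal linear networks and find power-law densities whose exponent increases with depth, from $7/2$ towards $5$. The effect found here is different. It arises from the discrete gradient steps, it persists at all small step sizes, and the tails become heavier with depth. We are not aware of an earlier two-sided estimate of the critical moment for deep ReLU networks.

Some ingredients are borrowed. The picture of steep walls in a neural loss is from~\cite{PMB}. Langevin algorithms with Gaussian weight perturbation are studied, for Lipschitz gradients, in~\cite{BHASL}. The coupling in Remark~\ref{rmk:cia} is Wilson's layered multishift coupling~\cite{Wil}, and Lemma~\ref{lem:semigroup} uses coupling by change of measure as in~\cite{GW}.

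Our results have the following limits. They concern networks without biases and one sample per step. We do not determine $p_\star$ exactly at a fixed depth, and we do not know whether Theorem~\ref{thm:rate} holds for $\tau=0$. Finally, the cascades are extremely rare when $\eta$ is small. They rule out time-uniform guarantees in expectation, but they do not predict that a typical run fails.

\section{Applications}\label{sec:app}
\subsection{Expected excess risk}
The theorems have the following consequence for the optimization problem~\eqref{opt}.

\begin{corollary}\label{cor:risk}
Let Assumption~\ref{asm:bounded} hold.
\begin{enumerate}
\item If $D=3$ and $\tau>0$, then for $0<\eta\leq\eta_0$ and constants independent of $\eta$,
$$
\Big|\E[u(\theta_n)]-\int u\,\rmd\bar\pi_\beta\Big|\leq C\eta^{1/4}+Ce^{-c\eta n}.
$$
\item Let $0<\eta<\eta_{\max}$. In the setting of Theorem~\ref{thm:four}, and also under Assumption~\ref{asm:wide} with $D\geq7$, we have $\E[u(\theta_n)]-\inf u\to\infty$ as $n\to\infty$.
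\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:rate} with $p=2$, the linear growth of $\nabla u$, and the Cauchy--Schwarz inequality. For (ii), the inequality $\alpha(3,j)<2$ is equivalent to $(2j-1)(j-3)>0$, so $\alpha_D<2$ for $D\geq7$. In both cases, therefore, $\E|\theta_n|^2\to\infty$, as the proof of Theorems~\ref{thm:order} and~\ref{thm:four} shows. It remains to use $u\geq\lambda|\cdot|^2$.
\end{proof}

The condition $\gamma^2>8\lambda$ covers the values $\gamma=0.5$ and $\lambda\in\{10^{-5},10^{-6}\}$ used in~\cite[Sections 4.1 and 4.2.1]{LNZ}.

\subsection{The critical order at moderate depth}
Table~\ref{tab} evaluates the bounds of Theorem~\ref{thm:order}.
\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
Depth $D$ & 5 & 6 & 7 & 10 & 20 & 100\\
\midrule
$p_\star\geq$ & 1.333 & 1.25 & 1.2 & 1.125 & 1.055 & 1.010\\
$p_\star\leq$ & 3.334 & 2 & 1.65 & 1.310 & 1.103 & 1.014\\
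\bottomrule
\end{tabular}
\medskip
\caption{The bounds $p_D$ and $\alpha_D$, rounded outwards.}\label{tab}
\end{table}

\section{Proof of Main Theorems}\label{sec:proof}
\noindent Assumption~\ref{asm:bounded} and the restriction $0<\eta<\eta_{\max}$ are in force from now on.

\subsection{Introduction of auxiliary processes}\label{sec:aux}
We call $K_n:=-\eta^2G(\theta_n,X_{n+1})$ the \emph{kick} at time $n$. Eliminating the velocity from~\eqref{sghmc} gives
\begin{equation}\label{twostep}
\theta_{n+2}=a_1\theta_{n+1}-a_0\theta_n+K_n+s\xi_{n+1},
\end{equation}
where $a_1:=2-\gamma\eta$, $a_0:=1-\gamma\eta+2\lambda\eta^2$, and $s:=(2\gamma\eta^3/\beta)^{1/2}$. Define
$$
A:=\begin{pmatrix}0&1\\-a_0&a_1\end{pmatrix},\qquad r_0:=0,\quad r_1:=1,\quad r_{n+2}:=a_1r_{n+1}-a_0r_n .
$$
For $n\geq1$, we have $A^n=r_nA-a_0r_{n-1}I_2$ and
\begin{equation}\label{duhamel}
\theta_n=r_n\theta_1-a_0r_{n-1}\theta_0+\sum_{l=0}^{n-2}r_{n-1-l}(K_l+s\xi_{l+1}).
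\end{equation}
The eigenvalues of $A$ are $1-\eta(\gamma\pm\sqrt{\gamma^2-8\lambda})/2$. Since $\eta<\eta_{\max}$, they lie in the open unit disc and have positive real part. Fix $\rho\in(0,1)$ with $|r_n|\leq\|A^n\|\leq C\rho^n$.

\begin{lemma}\label{lem:wait}
There is $c>0$ such that for every $x\geq1$ some $n(x)\in\N$ satisfies $ce^{-x}\leq r_{n(x)}\leq\|A^{n(x)}\|\leq e^{-x}$. Moreover, $n(x)\to\infty$ as $x\to\infty$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

For $n\geq1$, let $\mathcal H_n$ be generated by $\theta_0,\theta_1,\xi_1,\dots,\xi_{n-1},X_1,\dots,X_{n+1}$. Then $\theta_l$ and $K_l$ are $\mathcal H_n$-measurable for $l\leq n$. For $n\geq2$, write $\theta_n=m_n+s\xi_{n-1}$. Here $m_n$ is $\mathcal H_{n-1}$-measurable, and $(\xi_{n-1},X_{n+1})$ is independent of $\mathcal H_{n-1}$. Remark~\ref{rmk:average}, with $\bar s^2=s^2+\tau^2$, gives
\begin{equation}\label{kick}
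\E\big[|K_n|^p\,\big|\,\mathcal H_{n-1}\big]\leq C(1+|m_n|)^{(D-1)(p-1)},\qquad n\geq2 .
\end{equation}
For $p=1$ the right-hand side is a constant, also when $\tau=0$.

Finally, put $S_n:=(\theta_n,V_n)$. For $\tau>0$, let $(\mathsf P_t)_{t\geq0}$ be the semigroup of the diffusion $\tilde S_t=(\tilde\theta_t,\tilde V_t)$ given by
\begin{equation}\label{sde}
\rmd\tilde\theta_t=\tilde V_t\,\rmd t,\qquad \rmd\tilde V_t=-\big(\gamma\tilde V_t+\nabla u(\tilde\theta_t)\big)\rmd t+\sqrt{2\gamma\beta^{-1}}\,\rmd B_t .
\end{equation}
Its drift is Lipschitz, and its invariant law is $\bar\pi_\beta$.

\subsection{Preliminary moment estimates}\label{sec:prelim}
\begin{lemma}\label{lem:ergodic}
The chain $(S_n)$ has a unique invariant law $\bar\pi^\eta_\beta$, and $\mathcal L(S_n)\to\bar\pi_\beta^\eta$ in total variation. If $1\leq p<p_D$, then $\sup_n\E|S_n|^p<\infty$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

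With weight noise, the heavy tails matter only beyond a radius that grows as $\eta\to0$.
\begin{lemma}\label{lem:twoscale}
Let $\tau>0$ and $R_\eta:=\eta^{-1/D}$. There are $\eta_0\in(0,1]$ and $C>0$, independent of $\eta$, such that for $\eta\leq\eta_0$ and $n\geq0$,
$$
\E\big[|S_n|^{2D}\one_{\{|S_n|\leq R_\eta\}}\big]\leq C,\qquad \E\big[|S_n|^{p_D}\one_{\{|S_n|>R_\eta\}}\big]\leq C\eta .
$$
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

\begin{lemma}\label{lem:semigroup}
Let $\tau>0$ and $1\leq p\leq2$. There are $c,C>0$, independent of $\eta$, such that for every measurable $f$ with $|f(x)|\leq1+|x|^p$, all $t\geq1$, and all $x,x'\in\R^{2d}$,
\begin{align*}
|\mathsf P_tf(x)-\bar\pi_\beta(f)|&\leq Ce^{-ct}(1+|x|)^p,\\
|\mathsf P_tf(x)-\mathsf P_tf(x')|&\leq Ce^{-ct}\min\{1,|x-x'|\}(1+|x|+|x'|)^p .
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

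\subsection{Proof of main results}\label{sec:mainproof}
We separate the lower bounds into a deterministic construction and a probability estimate. The following definition connects the two.

\begin{definition}\label{def:cascade}
A cascade of radius $C_*$ consists of integers $0=t_0<t_1<\cdots$, closed sets $\mathcal K_0=\{J_0\},\mathcal K_1,\mathcal K_2,\ldots\subset\R^d$, and numbers $v_k>0$ with the following property. For every $k\geq1$ and every choice of $J_l\in\mathcal K_l$, $l<k$, the forecast $F:=\sum_{l<k}r_{t_k-t_l-1}J_l$ satisfies
\begin{equation}\label{cascade}
(\Leb\otimes\mathcal D)\big\{(w,z,y):\ |w-F|\leq C_*,\ -\eta^2g(w,z,y)\in\mathcal K_k\big\}\geq v_k .
\end{equation}
The numbers $t_{k+1}-t_k$ are its gaps.
\end{definition}

The next estimate does not deteriorate when the gaps are long. The reason is that, by~\eqref{kick}, the kicks between two prescribed times have a bounded total effect with probability at least $1/2$.

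\begin{proposition}\label{prop:prob}
For every $C_*$ there are $n_0\in\N$ and $c>0$ with the following property. For any cascade of radius $C_*$ with gaps at least $n_0$, there is $c_0>0$ such that the chain started from $\bar\pi_\beta^\eta$ satisfies
$$
\PP(K_{t_k}\in\mathcal K_k)\geq c_0\,c^k\,v_1\cdots v_k,\qquad k\geq1 .
$$
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{proposition}\label{prop:general}
Let Assumption~\ref{asm:wide} hold, and let $i,j\geq2$ with $i+j=D$. Put $b_k:=j$ for even $k$, $b_k:=i$ for odd $k$, and $x_{k+1}:=(b_k-1)x_k$. There are $C_*,c>0$ such that, for every $n_0$ and all sufficiently large $x_0$, some cascade of radius $C_*$ with gaps at least $n_0$ satisfies
$$
v_k=ce^{-b_kx_k},\qquad \inf_{J\in\mathcal K_k}|J|\geq ce^{b_kx_k}.
$$
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{proposition}\label{prop:four}
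In the setting of Theorem~\ref{thm:four}, put $\mu:=39/20$, $\kappa:=19/78$, and $x_k:=\mu^kx_0$. The conclusion of Proposition~\ref{prop:general} holds with $b_k:=1+\kappa$ for even $k$ and $b_k:=1$ for odd $k$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:order} and~\ref{thm:four}}]
Theorem~\ref{thm:order}(i) follows from Lemma~\ref{lem:ergodic}.

For the lower bounds, suppose that $\int|\theta|^p\,\rmd\bar\pi_\beta^\eta<\infty$. By~\eqref{twostep}, the stationary chain then satisfies $\sup_n\E|K_n|^p<\infty$. On the other hand, Proposition~\ref{prop:prob}, applied to either cascade, gives
\begin{equation}\label{balance}
\log\E|K_{t_k}|^p\geq p\,b_kx_k-\sum_{l=1}^kb_lx_l-Ck+\log c_0 .
\end{equation}
Let $k$ be even. In Proposition~\ref{prop:general}, we have $x_k=(i-1)x_{k-1}$ and $x_{l+2}=Mx_l$, where $M:=(i-1)(j-1)\geq2$. Hence
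$$
\sum_{l=1}^kb_lx_l\leq\Big(j+\frac i{i-1}\Big)\frac{M}{M-1}\,x_k=\alpha(i,j)\,b_kx_k .
$$
In Proposition~\ref{prop:four},
$$
\sum_{l=1}^kb_lx_l\leq\frac{1+\kappa+\mu^{-1}}{1-\mu^{-2}}\,x_k=\frac{137}{97}\cdot\frac{1521}{1121}\,b_kx_k<1.917\,b_kx_k .
$$
In both cases $x_k$ grows exponentially. So the right-hand side of~\eqref{balance} tends to infinity along even $k$ if $p>\alpha(i,j)$, respectively $p\geq1.92$. This contradiction shows that $\int|\theta|^p\,\rmd\bar\pi^\eta_\beta=\infty$.

Convergence in total variation, applied to truncations of $|\theta|^p$, now gives $\E|\theta_n|^p\to\infty$ for the original initial law. Since $\bar\pi_\beta$ has all moments, $W_p(\mathcal L(S_n),\bar\pi_\beta)\to\infty$.

Finally, $p_D=1+1/D+O(D^{-2})$, and taking $i=\lceil\sqrt D\rceil$ in~\eqref{alpha} gives $\alpha_D\leq1+1/D+O(D^{-3/2})$.
\end{proof}

For the upper bound, we compare the algorithm with~\eqref{sde} over bounded time intervals.

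\begin{proposition}\label{prop:local}
Let $\tau>0$, $1\leq p\leq p_D$, and $\eta\leq\eta_0$. For integers $n,l\geq0$ with $l\eta\leq4$, one can couple $S_{n+l}$ with $\tilde S\sim\mathcal L(S_n)\mathsf P_{l\eta}$ so that $\Delta:=|S_{n+l}-\tilde S|$ satisfies
$$
\|\Delta\|_p+\E\big[\min\{1,\Delta\}(1+|S_{n+l}|+|\tilde S|)^p\big]\leq C\eta^{1/2},
$$
where $C$ is independent of $\eta$, $n$, and $l$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
All constants in this proof are independent of $\eta$. Let $\nu_n:=\mathcal L(S_n)$ and $T:=\lceil1/\eta\rceil$, so that $1\leq T\eta\leq2$. For $n<T$, the claim follows from Lemma~\ref{lem:twoscale}.

Otherwise, write $n=kT+l$ with $T\leq l<2T$. Proposition~\ref{prop:local} gives $W_p(\nu_n,\nu_{kT}\mathsf P_{l\eta})\leq C\eta^{1/2}$. If $|f(x)|\leq1+|x|^p$, then Lemma~\ref{lem:semigroup} and Proposition~\ref{prop:local} give
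\begin{align*}
|\nu_{kT}\mathsf P_{l\eta}f-\bar\pi_\beta(f)|
&\leq\sum_{m=1}^k\big|(\nu_{mT}-\nu_{(m-1)T}\mathsf P_{T\eta})\mathsf P_{(n-mT)\eta}f\big|+|\nu_0\mathsf P_{n\eta}f-\bar\pi_\beta(f)|\\
&\leq C\eta^{1/2}\sum_{m=1}^ke^{-c(n-mT)\eta}+Ce^{-c\eta n}\leq C\eta^{1/2}+Ce^{-c\eta n}.
\end{align*}
We conclude by the inequality $W_p^p(\nu,\nu')\leq2^{p-1}\int|x|^p\,\rmd|\nu-\nu'|$ from~\cite[Theorem 6.15]{Vil} and the triangle inequality.
\end{proof}

\appendix
\section{Proofs of Section~\ref{sec:setting}}\label{app:setting}
\begin{proof}[Proof of Remark~\ref{rmk:average}]
Fix $(z,y)$ and all weights except the $m$-th, whose value we call $t$. Go through the $N$ hidden neurons in the order of their layers. On an interval where the earlier neurons have a constant activation pattern, the next preactivation is affine in $t$. It therefore splits the interval into at most two pieces.

Thus, apart from finitely many points, $\R$ is a union of at most $2^N$ intervals on which the whole pattern is constant. On each of them every output $\NN_o$ is affine in $t$, and $g_m=\sum_o\partial_o\ell\cdot\partial_t\NN_o$. Since $|\partial_o\ell(\zeta,y)|\leq C\cosh^{-2}\zeta_o$, a change of variables gives $\int_\R|g_m|\,\rmd t\leq C$, uniformly in the other weights.

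Integrate first in the $m$-th Gaussian coordinate, and use that a polynomial times the Gaussian density is bounded. Summing over $m$, we get for every $k\geq0$
\begin{equation}\label{weighted}
\sup_\vartheta\E\big[|g(\vartheta+\bar s\varepsilon,z,y)|(1+|\varepsilon|)^k\big]\leq C_k/\bar s .
\end{equation}
The remark follows from~\eqref{weighted} and the pointwise bound $|g(w,z,y)|\leq C|w|^{D-1}$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:cia}]
The function $u-\lambda|\cdot|^2$ is the Gaussian convolution of a bounded, locally Lipschitz function whose weak gradient is $\E[g(\cdot,Z,Y)]$. This proves the first two claims.

For $m\leq d$, let $\omega_m$ be uniform on $[0,1]$, and let $\Delta_m/(2\tau)$ have the chi distribution with three degrees of freedom. Take these variables independent of each other and of $(Z,Y)$. Define
$$
\hat\theta_m:=\Delta_m\big(\lfloor\theta_m/\Delta_m+\omega_m\rfloor-\omega_m+\tfrac12\big),\qquad X':=(Z,Y,\Delta,\omega),\qquad G'(\theta,X'):=g(\hat\theta,Z,Y).
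$$
Then $\hat\theta_m$ is the unique point of a random grid, not depending on $\theta$, in $(\theta_m-\Delta_m/2,\theta_m+\Delta_m/2]$. Given $\Delta_m$, it is uniform on this interval. The density of $\hat\theta_m-\theta_m$ at $t$ is therefore
$$
\int_{|t|/\tau}^\infty\frac1{2\tau r}\sqrt{\frac2\pi}\,r^2e^{-r^2/2}\,\rmd r=\frac{e^{-t^2/(2\tau^2)}}{\tau\sqrt{2\pi}} .
$$
So $\hat\theta$ has the law of $\theta+\tau\varepsilon$. Denote its density by $\varphi_\theta$.

Suppose that $\theta$ and $\theta'$ differ only in coordinate $m$. Then $\hat\theta\neq\hat\theta'$ exactly when $\hat\theta_m$ lies outside the interval around $\theta_m'$. On this event $\hat\theta$ has density $(\varphi_\theta-\varphi_{\theta'})^+$, and symmetrically for $\hat\theta'$. By~\eqref{weighted} with $k=1$,
$$
\E|g(\hat\theta,z,y)-g(\hat\theta',z,y)|\leq\int|g(w,z,y)|\,|\varphi_\theta(w)-\varphi_{\theta'}(w)|\,\rmd w\leq C|\theta-\theta'| .
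$$
Changing one coordinate at a time and integrating over $(z,y)$ completes the proof.
\end{proof}

\section{Proofs of Sections~\ref{sec:aux} and~\ref{sec:prelim}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:wait}]
We claim that there is $n_*$ such that any $n_*$ consecutive positive integers contain an $n$ with $r_n\geq c\|A^n\|$. Recall that $A^n=r_nA-a_0r_{n-1}I_2$.

If the eigenvalues $\rho_1,\rho_2$ are real, they are positive, and $r_n=\sum_{l<n}\rho_1^l\rho_2^{n-1-l}\geq\rho_1r_{n-1}\geq0$. So every $n\geq1$ qualifies. Otherwise, $r_n=a_0^{(n-1)/2}\sin(n\phi)/\sin\phi$ with $0<\phi<\pi/2$, and $\|A^n\|\leq Ca_0^{n/2}$. The claim follows because $\sin(n\phi)\geq1/2$ at least once in every full turn.

Let $n'\geq0$ be the largest integer with $\|A^{n'}\|>e^{-x}$, and choose a qualifying $n(x)\in(n',n'+n_*]$. Then $\|A^{-1}\|^{-n_*}e^{-x}\leq\|A^{n(x)}\|\leq e^{-x}$. Since $A$ is invertible, $n(x)\to\infty$.
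\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ergodic}]
We work with the equivalent chain $\Theta_n:=(\theta_n,\theta_{n+1})$ and the function
$$
\mathcal V(\vartheta,\vartheta'):=|\vartheta|+|\vartheta'|+\E|G(\vartheta,X)|+\E|G(\vartheta',X)| .
$$
By~\eqref{duhamel} and~\eqref{kick} with $p=1$, we have $\E[\mathcal V(\Theta_n)\mid\Theta_0]\leq C\rho^n\mathcal V(\Theta_0)+C$ for $n\geq2$. So the $n$-step kernel $\mathsf Q$ satisfies $\mathsf Q\mathcal V\leq\mathcal V/2+C$ for some $n\geq2$.

Given $\Theta_0,X_1,X_2$, the vector $\Theta_2$ is Gaussian with a fixed non-degenerate covariance. Its mean is bounded when $\Theta_0,X_1,X_2$ are bounded. Hence, on each sublevel set of $\mathcal V$, the two-step transition laws dominate a common non-zero measure, and so do the laws $\mathsf Q(x,\cdot)$.

By Harris' theorem~\cite[Theorem 1.2]{HaM}, these two properties imply that $\mathsf Q$ has a unique invariant law, to which its iterates converge in total variation from every point. By uniqueness, this law is also invariant for the one-step kernel. The total variation distance to it is non-increasing, so the whole sequence converges.

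Let $p<p_D$, so that $\chi:=(D-1)(p-1)/p<1$. Each $N_n:=\max_{l\leq n}\|\theta_l\|_p$ is finite, since $g$ grows polynomially. By~\eqref{duhamel},~\eqref{kick}, and $\|m_l\|_p\leq\|\theta_l\|_p$, we have $N_n\leq C+C(1+N_n)^\chi$. Thus $(N_n)$ is bounded, and so is $\|V_n\|_p=\|\theta_{n+1}-\theta_n\|_p/\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twoscale}]
All constants here are independent of $\eta$. The eigenvalues of the linear map $\mathsf M(\theta,v):=(v,-2\lambda\theta-\gamma v)$ have negative real part. So there is a Euclidean norm $|\cdot|_*$ with $|x+\eta\mathsf Mx|_*^2\leq(1-c\eta)|x|_*^2$ for small $\eta$. Put
$$
\langle x\rangle:=(1+|x|_*^2)^{1/2},\qquad \phi(t):=t^{2D}(1+t/R_\eta)^{p_D-2D},\qquad \Lambda(x):=\phi(\langle x\rangle).
$$
Direct computation gives
\begin{equation}\label{phi}
\phi(t)\asymp\min\{t^{2D},R_\eta^{2D-p_D}t^{p_D}\},\qquad p_D\leq t\phi'(t)/\phi(t)\leq2D,\qquad t^2|\phi''(t)|\leq C\phi(t).
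\end{equation}

Condition on $S_n=x$. Set $x':=x+\eta\mathsf Mx$ and $\zeta:=(0,\sqrt{2\gamma\eta/\beta}\,\xi_{n+1})$. By~\eqref{phi}, $\Lambda(x')\leq(1-c\eta+C\eta/\langle x\rangle)\Lambda(x)$ and $\|\nabla^2\Lambda\|\leq C\Lambda/\langle\cdot\rangle$. Also, for $0\leq t\leq1$,
$$
\Lambda(x'+t\zeta)/\langle x'+t\zeta\rangle\leq C(1+|\zeta|)^{2D+1}\Lambda(x)/\langle x\rangle .
$$
Since $\zeta$ is centred, Taylor's formula yields
\begin{equation}\label{gaussstep}
\E\Lambda(x'+\zeta)\leq\Big(1-c\eta+\frac{C\eta}{\langle x\rangle}\Big)\Lambda(x),\qquad
\E\frac{\Lambda(x'+\zeta)}{\langle x'+\zeta\rangle}\leq C\frac{\Lambda(x)}{\langle x\rangle}.
\end{equation}

Next, $\langle S_{n+1}\rangle\leq\langle x'+\zeta\rangle+b$, where $b:=\eta|(0,G(\theta_n,X_{n+1}))|_*$ is conditionally independent of $\zeta$. Treating the cases $b\leq t$ and $b>t$ separately,~\eqref{phi} gives
$$
\phi(t+b)\leq\phi(t)(1+4^Db/t)+4^D\phi(b).
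$$
By Remark~\ref{rmk:average} and the identity $(D-1)(p_D-1)=p_D$, we have $\E b\leq C\eta$ and
$$
\E\phi(b)\leq C\min\big\{\eta^{2D}\langle x\rangle^{2D(D-1)},\ \eta^{p_D}R_\eta^{2D-p_D}\langle x\rangle^{p_D}\big\}\leq C\eta^{p_D}\Lambda(x).
$$
For the last inequality, use the first term and $\eta^{2D}R_\eta^{2D(D-2)}=\eta^4$ if $\langle x\rangle\leq R_\eta$, and use the second term otherwise.

Since $p_D>1$, these bounds and~\eqref{gaussstep} give, for small $\eta$,
$$
\E[\Lambda(S_{n+1})\mid S_n=x]\leq\Big(1-c\eta+C\eta^{p_D}+\frac{C\eta}{\langle x\rangle}\Big)\Lambda(x)\leq\Big(1-\frac{c\eta}2\Big)\Lambda(x)+C\eta .
$$
Thus $\sup_n\E\Lambda(S_n)\leq C$. The lemma follows from~\eqref{phi} and $R_\eta^{p_D-2D}\leq\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:semigroup}]
The function $u$ is smooth and non-negative, $1+u\asymp1+|\cdot|^2$, and $\theta\cdot\nabla u(\theta)\geq c(u(\theta)+|\theta|^2)-C$. Under these conditions,~\cite[Theorem 3.2]{MSH} gives
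$$
\int(1+|x'|^2)\,|\mathsf P_t(x,\cdot)-\bar\pi_\beta|(\rmd x')\leq Ce^{-ct}(1+|x|^2),\qquad t\geq0 .
$$
H\"older's inequality yields the first claim for all $t\geq0$. This also gives the second claim when $|x-x'|>1$.

Let $|x-x'|\leq1$, and let $\psi$ be the cubic polynomial with $(\psi,\psi')(0)=x'-x$ and $(\psi,\psi')(1)=0$. If $\tilde S$ solves~\eqref{sde} from $x$, then $\tilde S+(\psi,\psi')$ starts from $x'$ and agrees with $\tilde S$ at time one. It solves~\eqref{sde} with the additional velocity drift
$$
\psi''+\gamma\psi'+\nabla u(\tilde\theta+\psi)-\nabla u(\tilde\theta),
$$
which is bounded by $C|x-x'|$ on $[0,1]$. By Girsanov's theorem, $\mathsf P_1\tilde f(x')=\E[\mathcal Z\tilde f(\tilde S_1)]$ for a density $\mathcal Z$ with $\|\mathcal Z-1\|_2\leq C|x-x'|$. Hence
$$
|\mathsf P_1\tilde f(x)-\mathsf P_1\tilde f(x')|\leq C|x-x'|\,\big(\mathsf P_1\tilde f^2(x)\big)^{1/2}.
$$
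Apply this to $\tilde f:=\mathsf P_{t-1}f-\bar\pi_\beta(f)$, and use the first claim together with $\|\tilde S_1\|_4\leq C(1+|x|)$.
\end{proof}

\section{Proofs of Section~\ref{sec:mainproof}}\label{app:main}
\begin{proof}[Proof of Proposition~\ref{prop:prob}]
We first study a modified chain. It starts from $\bar\pi_\beta^\eta$, but $s\xi_1$ is replaced by $s\xi_1+J_0$. The bound~\eqref{kick} remains valid, with $J_0$ included in $m_2$. The variables $\theta_0,\theta_1,K_0,K_1$ are not affected. They are integrable by Lemma~\ref{lem:ergodic},~\eqref{kick}, and stationarity of the original chain.

Let $\mathbb T:=\{t_1,t_2,\dots\}$, and define
\begin{align*}
F_k&:=r_{t_k-1}J_0+\sum_{1\leq l<k}r_{t_k-t_l-1}K_{t_l},\\
\Xi_k&:=\rho^{t_k}\big(|\theta_0|+|\theta_1|+|K_0|+|K_1|\big)+\sum_{l=2}^{t_k-1}\rho^{t_k-l}\big(|\xi_{l-1}|+|K_l|\one_{\{l\notin\mathbb T\}}\big).
\end{align*}
If the gaps are at least $3$, both are $\mathcal H_{t_k-1}$-measurable, and~\eqref{duhamel} gives $|m_{t_k}-F_k|\leq C_1\Xi_k$. By~\eqref{kick} with $p=1$, we have $\E\Xi_1\leq C_2$ and
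\begin{equation}\label{refresh}
\Xi_{k+1}=\rho^{t_{k+1}-t_k}\big(\Xi_k+|\xi_{t_k-1}|\big)+\Xi_{k+1}',\qquad \Xi_{k+1}'\geq0,\qquad \E[\Xi_{k+1}'\mid\mathcal H_{t_k}]\leq C_2 .
\end{equation}
The constants $C_1,C_2$ do not depend on the cascade. Put $C_3:=2C_2+1$.

Let $\varepsilon_n$ be the Gaussian component of $X_n$. Let $E_0$ be the whole space, and let $E_k\in\mathcal H_{t_k}$ be the event that, for $1\leq l\leq k$,
$$
\Xi_l\leq C_3,\qquad|\varepsilon_{t_l+1}|\leq1,\qquad|\theta_{t_l}+\tau\varepsilon_{t_l+1}-F_l|\leq C_*,\qquad K_{t_l}\in\mathcal K_l .
$$
On $E_k$, $k\geq1$, we have $|\xi_{t_k-1}|\leq C_4:=(C_*+\tau+C_1C_3)/s$. Choose $n_0\geq3$ with $\rho^{n_0}(C_3+C_4)\leq1$. By~\eqref{refresh} and Markov's inequality,
$$
\PP(E_{k-1}\cap\{\Xi_k\leq C_3\})\geq\PP(E_{k-1})/2,\qquad k\geq1 .
$$
On the event on the left, condition on $\mathcal H_{t_k-1}$ and on $X_{t_k+1}$, with $|\varepsilon_{t_k+1}|\leq1$. Then $\theta_{t_k}+\tau\varepsilon_{t_k+1}$ is Gaussian with covariance $s^2I_d$ and mean within $C_1C_3+\tau$ of $F_k$. Its density is at least $c$ on the ball of radius $C_*$ around $F_k$. Integrating over $X_{t_k+1}$ and using~\eqref{cascade} gives $\PP(E_k)\geq cv_k\PP(E_{k-1})$.

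It remains to remove the modification. On $E_1$, we have $|\xi_1|\leq C_3\rho^{-t_1}$. The density of $\mathcal L(\xi_1)$ with respect to $\mathcal L(\xi_1+J_0/s)$ is bounded below on bounded sets. Returning to the stationary chain therefore costs a factor $c_0>0$ that does not depend on $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Choose $(z^*,y^*)\in\operatorname{supp}\mathcal D$ with $z^*\neq0$ and $y^*\neq0$. We may rotate $Z$ together with the rows of $w_1$, and change the signs of $Y$ and $w_D$ together. These operations act orthogonally on $\R^d$ and map cascades to cascades. So assume that $z^*=|z^*|e_1$ and $y^*>0$. No constant below depends on $k$ or $x_0$.

\emph{Step 1: two blocks.} The lower block consists of layers $1,\dots,j$, and the upper block of the other $i$ layers. Call a hidden neuron \emph{spare} if it is not one of the first two in its layer, or if it is the second neuron of layer $j$. We split $w$ into the incoming rows of the spare neurons and, for each block $B$, the remaining rows $w^B$ of that block.

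Feed the lower block with $z/|z^*|$ and the upper block with $e_1$, and set the outputs of the spare neurons to zero. Let $\Gamma_B(w^B)$ be the resulting first preactivation in the last layer of $B$. It is positively homogeneous of degree equal to the number of layers of $B$. If $\Gamma_{\rm lower}>0$ and all spare neurons are inactive in the full network, then
\begin{equation}\label{factor}
\NN(w,z)=|z^*|\,\Gamma_{\rm lower}\,\Gamma_{\rm upper}.
\end{equation}

With $e_\pm:=e_1\pm e_2$ and $\Pi:=e_1e_1^\top+e_2e_2^\top$, define two configurations of a block:
$$
P_B:=(e_-e_1^\top,\ e_-e_+^\top,\dots,e_-e_+^\top,\ e_1e_+^\top),\qquad
Q_B:=(e_+e_1^\top,\ \Pi,\dots,\Pi,\ e_1e_-^\top).
$$
The middle entries are absent if $B$ has two layers. Call the layers of $B$ other than the last its inner layers. For the input $e_1$, the inner preactivations equal $e_-$ at $P_B$ and $e_+$ at $Q_B$, and
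$$
\Gamma_B(P_B)=1,\qquad\Gamma_B(Q_B)=0,\qquad\nabla\Gamma_B(Q_B)=P_B .
$$
By continuity, there are $0<\epsilon'<\epsilon<1/10$ and a neighbourhood $\mathcal O$ of $(z^*,y^*)$ with the following properties. For $(z,y)\in\mathcal O$, we have $|z/|z^*|-e_1|\leq1/10$, $y^*/2\leq y\leq2y^*$, and:
\begin{enumerate}[label=(\alph*)]
\item If $|\omega-P_B|\leq2\epsilon$, then in each inner layer the first preactivation is positive and the second is negative. Also, $\Gamma_B(\omega)\in[1/2,2]$ and $|\nabla\Gamma_B(\omega)|\leq C$.
\item If $|\omega-Q_B|\leq\epsilon'$, then in each inner layer the first two preactivations lie in $[1/2,2]$. Also, $|\nabla\Gamma_B(\omega)-P_B|\leq\epsilon$.
\item For $0<a\leq c$, the set of $\omega$ with $|\omega-Q_B|\leq\epsilon'$ and $\Gamma_B(\omega)\in[a,2a]$ has volume at least $ca$.
\end{enumerate}
For (c), note that $\Gamma_B$ vanishes at $(Q_B,z^*)$ and is affine, with slope in $[1/2,2]$, in the $(1,1)$ entry of the last layer. Keep $z$ and the other entries close enough to their reference values, and solve for this entry.

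Suppose that each block is a positive multiple of a configuration as in (a) or (b), and that $\Gamma_{\rm lower}>0$. Suppose also that every spare row is within $1/10$ of $-e_1^\top$. By induction over the layers, the vector $h$ entering a layer satisfies $h_1\geq|h|/5>0$, and the spare preactivations in that layer are at most $-h_1+|h|/10<0$. Thus no hidden preactivation vanishes, and~\eqref{factor} holds near $w$.

\emph{Step 2: the cascade.} Let $B_k$ be the lower block for even $k$ and the upper block for odd $k$, so that it has $b_k$ layers. Fix $\zeta_*>0$ with $\tanh(2\zeta_*)\leq y^*/4$. There is $C_0\geq1$ such that
\begin{equation}\label{C0}
-\eta^2\,\partial_\zeta\ell(\zeta,y)\,|z^*|\,\Gamma\in[1/C_0,C_0]
\end{equation}
whenever $\zeta\in[\zeta_*,2\zeta_*]$, $y\in[y^*/2,2y^*]$, and $\Gamma\in[1/2,2]$. For $k\geq1$, let $\mathcal K_k$ consist of the vectors
$$
\chi e^{b_kx_k}P+E,\qquad\chi\in[1/C_0,C_0],\quad|P-P_{B_{k+1}}|\leq\epsilon,\quad|E|\leq1,
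$$
where $P$ is supported on the coordinates $w^{B_{k+1}}$. Let $J_0:=e^{b_0x_0}P_{B_1}$, which has the same form. These vectors have norm at least $ce^{b_kx_k}$ when $x_0$ is large.

Set $t_{k+1}-t_k:=n(x_k)+1$, with $n(\cdot)$ from Lemma~\ref{lem:wait}. Since $x_k\geq x_0$, all gaps exceed $n_0$ when $x_0$ is large.

\emph{Step 3: the forecast.} Fix $k\geq1$ and $J_l\in\mathcal K_l$ for $l<k$. Since $b_lx_l=x_l+x_{l+1}$, for $l\leq k-2$ we have
$$
|r_{t_k-t_l-1}J_l|\leq C\|A\|^{k-l-1}e^{-(x_l+\dots+x_{k-1})}e^{x_l+x_{l+1}}\leq C\big(\|A\|e^{-x_0}\big)^{k-l-2}.
$$
For large $x_0$, these terms have a bounded sum. The term $l=k-1$ has the positive coefficient $r_{n(x_{k-1})}\asymp e^{-x_{k-1}}$. Therefore
$$
|F-RP|\leq C,\qquad R\asymp e^{x_k},\qquad|P-P_{B_k}|\leq\epsilon,
$$
for some $R>0$ and some $P$ supported on $w^{B_k}$.

\emph{Step 4: the next kick.} Define $\varsigma\asymp1$ by $R^{b_k}\varsigma^{b_{k+1}-1}=e^{b_kx_k}$. For $(z,y)\in\mathcal O$, consider all $w$ such that
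\begin{itemize}
\item $|w^{B_k}-RP|\leq1$, and every spare row is within $1/10$ of $-e_1^\top$;
\item $w^{B_{k+1}}=\varsigma\omega$ with $|\omega-Q_{B_{k+1}}|\leq\epsilon'$;
\item the right-hand side of~\eqref{factor} lies in $[\zeta_*,2\zeta_*]$.
\end{itemize}
These points are within a constant distance $C_*$ of $F$. For large $x_0$, property (a) applies to $w^{B_k}/R$. Given $w^{B_k}$, the last condition then reads $\Gamma_{B_{k+1}}(\omega)\in[a,2a]$ with $a\asymp e^{-b_kx_k}$. By (c) and Fubini's theorem, the set of such $w$ has volume at least $ce^{-b_kx_k}$.

At each of these points we may differentiate~\eqref{factor}. The component of $-\eta^2g$ in $w^{B_{k+1}}$ is
$$
-\eta^2\,\partial_\zeta\ell(\NN,y)\,|z^*|\,\Gamma_{B_k}(w^{B_k}/R)\;e^{b_kx_k}\;\nabla\Gamma_{B_{k+1}}(\omega).
$$
By~\eqref{C0} and (b), it has the form of the main term in $\mathcal K_k$. The component in $w^{B_k}$ is $-\eta^2\partial_\zeta\ell\cdot\NN\,\nabla\Gamma_{B_k}/\Gamma_{B_k}$, which has norm at most $C/R\leq1$ by (a) and homogeneity. The components in the spare rows vanish. Hence $-\eta^2g\in\mathcal K_k$. Since $\mathcal D(\mathcal O)>0$, this proves~\eqref{cascade} with $v_k=ce^{-b_kx_k}$.
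\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
In the previous proof, each block must decay before it is kicked again. At depth four this would leave no growth. We shorten the waiting times by rotating through four groups of neurons.

\emph{Step 1: the cascade.} Index the inputs, the last hidden neurons, and the outputs by $\mathbb Z/4\mathbb Z$. Index the first hidden neurons by $\iota=q\pm$ with $q\in\mathbb Z/4\mathbb Z$. Write
$$
w_1=(\mathsf a_{\iota,q}),\qquad w_2=(\mathsf b_\iota),\qquad w_{D-1}=(\mathsf c_q),\qquad w_D=(\mathsf d_{o,q}).
$$
The scalar weights $w_3,\dots,w_{D-2}$, if any, will always be chosen in $[1,2]$. Let $\varpi$ be their product. Then
$$
\NN_o(w,e_q)=\Psi_q^+\,\Phi_o,\qquad\Psi_q:=\varpi\sum_\iota\mathsf b_\iota\mathsf a_{\iota,q}^+,\qquad\Phi_o:=\sum_{q'}\mathsf d_{o,q'}\mathsf c_{q'}^+ .
$$
Each $k$ has four \emph{listed entries}, with the following nominal values:
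$$
\begin{array}{lllll}
k=2q-1:&\mathsf a_{q+,q}=e^{x_k},&\mathsf b_{q+}=e^{x_k},&\mathsf a_{q-,q}=-e^{x_k},&\mathsf b_{q-}=e^{x_k};\\[3pt]
k=2q:&\mathsf c_q=e^{x_k},&\mathsf d_{q,q}=e^{x_k},&\mathsf c_{q-1}=-e^{(1-\kappa)x_k},&\mathsf d_{q,q-1}=e^{(1+\kappa)x_k}.
\end{array}
$$
Let $\mathcal K_k$ consist of the vectors whose unlisted entries are bounded by $C_0$ and whose listed entries are positive multiples of the nominal values. The multipliers range over $[1/C_1,C_1]$ for the two entries involving $\kappa$, and over $[1/C_0,C_0]$ for the others. We choose $C_0$ first, then $C_1$, then $C_*$, and finally $x_0$. Let $J_0$ have the nominal values for $k=0$ and zeros elsewhere. Every element of $\mathcal K_k$ has norm at least $ce^{b_kx_k}$.

Since $\gamma^2>8\lambda$, there is $a>0$ with $r_n\asymp e^{-an}$ for $n\geq1$. Put $\delta:=1/40$ and $t_{k+1}-t_k:=\lceil\delta x_k/a\rceil$. The constants satisfy
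\begin{equation}\label{numbers}
1-\delta=\mu/2,\qquad1-\delta(1+\mu)=\kappa\mu^2,\qquad\delta(1+\mu+\dots+\mu^5)>1.4>1+\kappa .
\end{equation}

\emph{Step 2: the forecast.} By the last relation in~\eqref{numbers}, a kick $J_l$ with $l\leq k-6$ contributes at most $Ce^{-(0.4-\kappa)x_l}$ to $F$. Hence $|F-F^\circ|\leq C$, where $F^\circ$ keeps only the listed entries of the at most five kicks preceding $k$.

The first two relations in~\eqref{numbers} show that an entry of nominal size $e^{x_{k-1}}$ in $J_{k-1}$ contributes $\asymp e^{x_k/2}$ in absolute value, and that one of nominal size $e^{x_{k-2}}$ in $J_{k-2}$ contributes $\asymp e^{\kappa x_k}$.

Suppose that $F^\circ$ contains both the positive entry $\mathsf c_{q'}$ of $J_{2q'}$ and the negative entry $\mathsf c_{q'}$ of $J_{2q'+2}$. The ratio of the first contribution to the second is at most $Ce^{-(1-2\kappa)x_{2q'+2}}$ in absolute value. Their sum is therefore negative for large $x_0$. Inspecting the listed entries now gives the following description of $F^\circ$.
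\begin{itemize}
\item If $k=2q-1$, then $\mathsf c_{q-1}\asymp\mathsf d_{q-1,q-1}\asymp e^{x_k/2}$. The other entries of $\mathsf c$ are non-positive, and the other entries in column $q-1$ of $\mathsf d$ vanish. Column $q$ of $\mathsf a$ and the entries $\mathsf b_{q\pm}$ vanish.
\item If $k=2q$, then $\mathsf a_{q+,q}\asymp\mathsf b_{q+}\asymp e^{x_k/2}$, and the other entries in column $q$ of $\mathsf a$ are non-positive. Further, $\mathsf c_{q-1}\asymp e^{\kappa x_k}$, $\mathsf c_q=0$, and the other entries of $\mathsf c$ are non-positive. The matrix $\mathsf d$ is non-negative, and its row $q$ vanishes.
\end{itemize}
The constants in these comparisons depend on $C_0$ but not on $C_1$.

In both cases below we use the input $z=e_q$, which has probability $1/4$. To \emph{switch off} a coordinate means to choose it in $F^\circ+[-2,-1]$. All coordinates that we do not mention are chosen in $F^\circ+[1,2]$. We write
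$$
\chi_o:=-\eta^2\partial_o\ell=2\eta^2(1-\tanh\NN_o)\cosh^{-2}\NN_o,\qquad\text{so that}\qquad-\eta^2g=\sum_o\chi_o\nabla\NN_o .
$$

\emph{Step 3: the case $k=2q-1$.} Switch off $\mathsf c_{q'}$ for $q'\neq q-1$ and $\mathsf a_{\iota,q}$ for $\iota\neq q\pm$. Then $0<\Phi_o\leq\Phi_{q-1}\asymp e^{x_k}$ for all $o$. Put $\varsigma:=e^{x_k}/(\varpi\Phi_{q-1})\asymp1$.

Choose $\mathsf a_{q+,q},\mathsf a_{q-,q},\mathsf b_{q+}\in[\varsigma,2\varsigma]$, and then choose $\mathsf b_{q-}$ so that $\NN_{q-1}\in[1,2]$. This allows an interval of length at least $e^{-x_k}/2$, which is contained in $[-4\varsigma,-\varsigma/4]$ for large $x_0$. All outputs lie in $(0,2]$, so every $\chi_o$ lies between two positive constants depending only on $\eta$.

The listed entries of $-\eta^2g$, in the order displayed in Step 1, are
$$
e^{x_k}\Big(\sum_o\chi_o\frac{\Phi_o}{\Phi_{q-1}}\Big)\frac1\varsigma\,\big(\mathsf b_{q+},\ \mathsf a_{q+,q},\ \mathsf b_{q-},\ \mathsf a_{q-,q}\big).
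$$
Every other non-zero partial derivative of $\NN_o$ equals $\NN_o$ divided by a weight that is at least one. Thus $-\eta^2g\in\mathcal K_k$ as soon as $C_0$ exceeds a constant depending only on $\eta$.

\emph{Step 4: the case $k=2q$.} Switch off $\mathsf a_{\iota,q}$ for $\iota\neq q+$ and $\mathsf c_{q'}$ for $q'\notin\{q-1,q\}$. Then $\Psi_q\asymp e^{x_k}$. Put $\varsigma:=e^{x_k}/\Psi_q\asymp1$.

Choose $\mathsf c_q,\mathsf d_{q,q}\in[\varsigma,2\varsigma]$, and then choose $\mathsf d_{q,q-1}$ so that $\NN_q\in[1,2]$. This allows an interval of length $1/(\Psi_q\mathsf c_{q-1})\asymp e^{-(1+\kappa)x_k}$, on which
$$
\mathsf d_{q,q-1}=\frac{\NN_q/\Psi_q-\mathsf d_{q,q}\mathsf c_q}{\mathsf c_{q-1}}\asymp-e^{-\kappa x_k}.
$$
The other outputs satisfy $\NN_o\geq\Psi_q$. Since $|w|\leq Ce^{2x_k}$, their total contribution to $-\eta^2g$ is at most $Ce^{-2\Psi_q}|w|^{D-1}\leq1$ for large $x_0$.

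Output $q$ contributes
$$
\chi_q\Psi_q\,\big(\mathsf d_{q,q},\ \mathsf c_q,\ \mathsf d_{q,q-1},\ \mathsf c_{q-1}\big)
$$
to the listed entries. As in Step 3, it contributes at most $2\chi_q$ to each unlisted entry. The first two listed contributions lie in $[\chi_q,2\chi_q]e^{x_k}$, so $C_0$ can again be chosen depending only on $\eta$. The last two are comparable to their nominal values, with constants depending on $C_0$ only through the comparisons of Step 2. This fixes $C_1$ and gives $-\eta^2g\in\mathcal K_k$.

In Steps 3 and 4, every chosen $w$ is within a constant distance of $F^\circ$, and hence within some $C_*$ of $F$, where $C_*$ does not depend on $x_0$. All coordinates but one range over intervals of length at least $c$. Fubini's theorem gives~\eqref{cascade} with $v_k=ce^{-b_kx_k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
All constants here are independent of $\eta$. Start~\eqref{sde} from $S_n$, using a Brownian motion whose increments over successive intervals of length $\eta$ are $\sqrt\eta\,\xi_{n+1},\sqrt\eta\,\xi_{n+2},\dots$. Set $\tilde S:=\tilde S_{l\eta}$. Since the drift is Lipschitz, the discrete Gr\"onwall inequality gives $\Delta\leq C\mathcal I+C\max_{k\leq l}|\mathcal M_k|$, where
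$$
\mathcal I:=\int_0^{l\eta}|\tilde S_t-\tilde S_{\eta\lfloor t/\eta\rfloor}|\,\rmd t,\qquad
\mathcal M_k:=\eta\sum_{m=n}^{n+k-1}\big(H(\theta_m,X_{m+1})-\nabla u(\theta_m)\big).
$$
Linear growth of the drift gives $\E[\mathcal I^2\mid S_n]\leq C\eta(1+|S_n|)^2$.

Split $\mathcal I$ according to whether $|S_n|\leq R_\eta$, and split the $m$-th increment of $\mathcal M$ according to whether $|S_m|\leq R_\eta$. This gives $\Delta\leq\Delta'+\Delta''$, where $\Delta'$ collects the terms inside the ball and $\Delta''$ those outside. For $\Delta'$, use Doob's inequality and Remark~\ref{rmk:average} with exponent $2$. For $\Delta''$, use Minkowski's inequality and Remark~\ref{rmk:average} with exponent $p_D$. By Lemma~\ref{lem:twoscale},
\begin{align*}
\E[(\Delta')^2]&\leq C\eta\,\sup_m\E\big[(1+|S_m|)^{D-1}\one_{\{|S_m|\leq R_\eta\}}\big]\leq C\eta,\\
\E[(\Delta'')^{p_D}]&\leq C\sup_m\E\big[(1+|S_m|)^{p_D}\one_{\{|S_m|>R_\eta\}}\big]\leq C\eta .
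\end{align*}
Since $p\leq p_D\leq2$, it follows that $\|\Delta\|_p\leq C\eta^{1/2}$ and $\|\min\{1,\Delta\}\|_2\leq C\eta^{1/2}$.

Finally, split $|S_{n+l}|^p$ according to whether $|S_{n+l}|\leq R_\eta$, and split $|\tilde S|^p$ according to whether $|S_n|\leq R_\eta$. Lemma~\ref{lem:twoscale} and $\E[|\tilde S|^4\mid S_n]\leq C(1+|S_n|)^4$ give
$$
(1+|S_{n+l}|+|\tilde S|)^p\leq\Omega'+\Omega'',\qquad\|\Omega'\|_2\leq C,\qquad\|\Omega''\|_1\leq C\eta .
$$
The weighted expectation is therefore at most $\|\min\{1,\Delta\}\|_2\|\Omega'\|_2+\|\Omega''\|_1\leq C\eta^{1/2}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} \"O.~D. Akyildiz and S. Sabanis. Nonasymptotic analysis of stochastic gradient Hamiltonian Monte Carlo under local conditions for nonconvex optimization. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{BHASL} S. Bruno, Y. Hwang, J. An, S. Sabanis, and D.-Y. Lim. Flatness-aware stochastic gradient Langevin dynamics. \emph{ICML}, 2026. arXiv:2510.02174.
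\bibitem{CR} H.~N. Chau and M. R\'asonyi. Stochastic gradient Hamiltonian Monte Carlo for non-convex learning. \emph{Stochastic Process. Appl.} 149, 2022.
\bibitem{CFG} T. Chen, E.~B. Fox, and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. \emph{ICML}, 2014.
\bibitem{GGZ} X. Gao, M. G\"urb\"uzbalaban, and L. Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization: nonasymptotic performance bounds and momentum-based acceleration. \emph{Oper. Res.} 70, 2022.
\bibitem{GW} A. Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations} 253, 2012.
\bibitem{GSZ} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, and L. Zhu. The heavy-tail phenomenon in SGD. \emph{ICML}, 2021. arXiv:2006.04740.
\bibitem{HaM} M. Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Progr. Probab. 63, 2011.
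\bibitem{HM} L. Hodgkinson and M.~W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. \emph{ICML}, 2021. arXiv:2006.06293.
\bibitem{HJK} M. Hutzenthaler, A. Jentzen, and P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467, 2011.
\bibitem{LNZ} L. Liang, A. Neufeld, and Y. Zhang. Non-asymptotic convergence analysis of the stochastic gradient Hamiltonian Monte Carlo algorithm with discontinuous stochastic gradient with applications to training of ReLU neural networks. arXiv:2409.17107, 2024.
\bibitem{LNSZ} D.-Y. Lim, A. Neufeld, S. Sabanis, and Y. Zhang. Non-asymptotic estimates for TUSLA algorithm for non-convex learning with applications to neural networks with ReLU activation function. \emph{IMA J. Numer. Anal.} 44, 2024.
\bibitem{LLRS} A. Lovas, I. Lytras, M. R\'asonyi, and S. Sabanis. Taming neural networks with TUSLA: nonconvex learning via adaptive stochastic gradient Langevin algorithms. \emph{SIAM J. Math. Data Sci.} 5, 2023.
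\bibitem{MSH} J.~C. Mattingly, A.~M. Stuart, and D.~J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.} 101, 2002.
\bibitem{PMB} R. Pascanu, T. Mikolov, and Y. Bengio. On the difficulty of training recurrent neural networks. \emph{ICML}, 2013.
\bibitem{PW} D. Paulin and P.~A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632, 2026.
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{WZ} Z. Wang and Y. Zhang. Tamed stochastic gradient Hamiltonian Monte Carlo. arXiv:2607.14862, 2026.
\bibitem{Wil} D.~B. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). \emph{Fields Inst. Commun.} 26, 2000.
\bibitem{ZC} Y. Zhou and Z. Chen. RELTA-SGLD: relative-growth localized taming for nonconvex stochastic-gradient Langevin learning. arXiv:2607.19544, 2026.
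\bibitem{ZLU} L. Ziyin, H. Li, and M. Ueda. Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671, 2023.
\end{thebibliography}

\end{document}
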